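\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\SPoA}{\mathrm{SPoA}}
\newcommand{\SPoS}{\mathrm{SPoS}}
\newcommand{\eps}{\varepsilon}

\title{The Sequential Price of Stability in Metric Transportation Games
Is Linear with Four or More Players per Bus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a transportation game, $n$ players choose among $m$ buses, each of which
collects its passengers in a prescribed order and takes them to a common
destination. We study metric instances with $n\ge m\ge2$ in which the players
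choose one at a time, in a given order. Both for the sum and for the maximum
of the players' travel distances, the Sequential Price of Stability was known
to lie between $\Omega(n/m)$ and $2n-1$. We prove that it lies between
$2n-4m+1$ and $2n-2m+1$ for the sum, and between $(2n-6m-7)/5$ and $2n-2m+1$
for the maximum. Hence both values are $\Theta(n)$ whenever $n\ge4m$, with
constants that do not depend on $m$. If all buses use the same pickup order,
the two values are exactly $2n/m-1$ and $2\lceil n/m\rceil-1$. These two
numbers are also the exact Prices of Stability of the simultaneous game, over
the instances that have a pure equilibrium, and the first is its exact Price
of Anarchy for the sum.
\end{abstract}

\noindent\textbf{Keywords:} Transportation games, Sequential games, Subgame
perfect equilibrium, Price of Stability, Tie-breaking

\section{Introduction}

A passenger in a shared vehicle pays, in travel time, for every stop made
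after she boards. When seats are booked one after another, she must therefore
predict which vehicles the later customers will book. We ask how inefficient
the result can be when all customers predict correctly and settle on the
equilibrium that is best for society.

Our setting is the \emph{transportation game} of Fotakis, Gourv\`es, and
Monnot~\cite{FGM}, with $n$ players and $m$ buses. When the players choose
simultaneously, inefficiency is measured by the \emph{Price of Anarchy}
($\PoA$)~\cite{KP} and the \emph{Price of Stability} ($\PoS$)~\cite{ADKTWR},
which compare the worst and the best Nash equilibrium with an optimal outcome.
When they choose in turn, one follows Paes Leme, Syrgkanis, and
Tardos~\cite{LST} and uses \emph{subgame perfect equilibria} (SPE) instead.
This gives the \emph{Sequential Price of Anarchy} ($\SPoA$) and the
\emph{Sequential Price of Stability} ($\SPoS$).

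Sequential transportation games were introduced by da~Silva, Miyazawa, Romero,
and Schouery~\cite{SMRS}.\footnote{The bounds and statement numbers that we
quote from~\cite{SMRS} are those of its arXiv version.} They considered the
total distance $D$ covered by the buses, the largest cost $E$ of a player, and
the sum $U$ of the players' costs. Without the triangle inequality, the
$\SPoS$ is unbounded for all three functions. For metric instances, they
showed that the worst case over all numbers of buses is
$\SPoS(D)=\SPoA(D)=n$ and $\SPoA(E)=\SPoA(U)=2n-1$. For the best equilibrium
under $E$ and $U$, they obtained
\[
 \lfloor n/m\rfloor\le\SPoS(E)\le 2n-1
 \qquad\text{and}\qquad
 2n/m-1\le\SPoS(U)\le 2n-1 .
\]
These bounds differ by a factor of order $m$, and closing the gaps was left as
an open problem.

The equilibria that attain $2n-1$ in \cite[Theorems~3.5 and~3.9]{SMRS} depend
on ties. Each player is indifferent among all buses and happens to follow her
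predecessor, while another equilibrium of the same instance is optimal. Ties
are known to matter in sequential congestion games as well~\cite{GS}, so one
might hope that resolving them well always brings the ratio down to $O(n/m)$.
We show that this is so when the buses share a pickup order, and that it fails
in general.

\subsection{Main Contributions}

All our results concern metric instances with $n\ge m\ge2$.
Table~\ref{tab} compares them with the earlier bounds.

In Section~\ref{sec:seq} we prove that $\SPoS(E)$ and $\SPoS(U)$ are both
$\Theta(n)$ for $n\ge4m$, uniformly in $m$. For $U$, our bounds differ by the
additive term $2m$, so $\SPoS(U)=(2-o(1))n$ when $m=o(n)$. The lower bounds
take from~\cite{SMRS} the idea of a crowd of players who end up on one bus.
What is new is that a few auxiliary players force this behavior in
\emph{every} SPE. The auxiliary players displace one another in chains, much
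as in deferred acceptance~\cite{GaleShapley}; see~\cite{KYY} for subgame
perfect equilibria in matching games.

In Section~\ref{sec:sim} we determine $\PoS(E)$, $\PoS(U)$ and $\PoA(U)$
exactly. We deduce the exact values of $\SPoS(E)$ and $\SPoS(U)$ when all
buses have the same pickup order.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccl}
\toprule
 & \multicolumn{2}{c}{Earlier \cite{FGM,SMRS}}
 & \multicolumn{2}{c}{This paper} & \\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Measure & Lower & Upper & Lower & Upper & \\
\midrule
$\SPoS(E)$ & $\lfloor\frac nm\rfloor$ & $2n-1$
 & $2\lfloor\frac{n-3m+3}{5}\rfloor-1$ & $2n-2m+1$ & Thm.~\ref{thm:E}\\
$\SPoS(U)$ & $2\frac nm-1$ & $2n-1$
 & $2n-4m+1$ & $2n-2m+1$ & Thm.~\ref{thm:U}\\
\midrule
$\SPoS(E)$, same order & $\lfloor\frac nm\rfloor$ & $2n-1$
 & \multicolumn{2}{c}{$2\lceil\frac nm\rceil-1$} & Thm.~\ref{thm:common}\\
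$\SPoS(U)$, same order & $2\frac nm-1$ & $2n-1$
 & \multicolumn{2}{c}{$2\frac nm-1$} & Thm.~\ref{thm:common}\\
\midrule
$\PoS(E)$ & $\Omega(\frac nm)$ & $2\lceil\frac nm\rceil-1$
 & \multicolumn{2}{c}{$2\lceil\frac nm\rceil-1$} & Thm.~\ref{thm:sim}\\
$\PoS(U)$, $\PoA(U)$ & $2\frac nm-1$ & $2\frac nm+1$
 & \multicolumn{2}{c}{$2\frac nm-1$} & Thm.~\ref{thm:sim}\\
\bottomrule
\end{tabular}
\caption{Bounds for metric instances with $n\ge m\ge2$. The values for buses
with the same pickup order are also lower bounds for the first two rows.}
\label{tab}
\end{table}

\section{Model and Notation}

\subsection{Simultaneous Transportation Games}

An instance $\Gamma$ has a set $N$ of $n$ players, a set $M=\{1,\dots,m\}$ of
buses, a destination $t$, and a symmetric nonnegative distance $d$ on
$N\cup\{t\}$. It is \emph{metric} if $d$ satisfies the triangle inequality. As
in~\cite{SMRS}, distinct vertices may be at distance zero. Each bus $j$ has a
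permutation $\pi_j$ of $N$. An \emph{outcome} $\sigma$ assigns a bus
$\sigma_i$ to each player $i$. Bus $j$ visits its passengers in the order
$\pi_j$ and then goes to $t$. The cost $c_i(\sigma)$ is the length of the
route of bus $\sigma_i$ from $i$ to $t$. An outcome is a \emph{Nash
equilibrium} (NE) if no player lowers her cost by changing her bus alone. The
social cost functions that we study are
\[
 E(\sigma)=\max_{i\in N}c_i(\sigma)
 \qquad\text{and}\qquad
 U(\sigma)=\sum_{i\in N}c_i(\sigma).
\]

We picture $\pi_j$ vertically, with the last player to be collected at the
top. Thus $y$ is \emph{above} $i$ on bus $j$ if $y$ comes after $i$ in
$\pi_j$, and $c_i(\sigma)$ depends only on the passengers of her bus who are
above her. Let $A_i(\sigma)$ be the set of these passengers, let $w_i=d(i,t)$,
and let $W=\sum_iw_i$. In a metric instance, every outcome satisfies
\begin{equation}\label{eq:cost}
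 w_i\le c_i(\sigma)\le w_i+2\sum_{y\in A_i(\sigma)}w_y ,
\end{equation}
and therefore
\begin{equation}\label{eq:opt}
 E(\sigma)\ge\max_i w_i
 \qquad\text{and}\qquad
 U(\sigma)\ge W .
\end{equation}
We assume $W>0$, since otherwise all costs vanish.

\subsection{Sequential Transportation Games}

In the sequential game, the instance also specifies an order of
play.\footnote{This is the convention of \cite[Definition~2.2]{SMRS}. Chen et
al.~\cite{CGMMP} use the name $\SPoS$, in scheduling games, for a variant in
which the order may be chosen.} A \emph{history} lists the buses chosen by an
initial segment of the players. A strategy prescribes a bus at every history
at which its owner moves. A strategy profile is an SPE if, at every history,
the prescribed bus minimizes the mover's cost, given the strategies of the
later players. An SPE always exists, by backward induction.

\begin{defn}
Let $f\in\{E,U\}$ and let $\sigma^*$ minimize $f$ in $\Gamma$. Then
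$\PoA(f,\Gamma)$ and $\PoS(f,\Gamma)$ are the largest and the smallest value
of $f(\sigma)/f(\sigma^*)$ over the Nash equilibria $\sigma$. The quantities
$\SPoA(f,\Gamma)$ and $\SPoS(f,\Gamma)$ are defined likewise over the outcomes
of SPEs.
\end{defn}

When $\Gamma$ is omitted, we take the supremum over metric instances with $n$
players and $m$ buses. For $\PoA$ and $\PoS$, only instances with an NE are
considered. From now on, $n\ge m\ge2$.

\section{Inefficiency of the Best Equilibrium in Sequential Transportation
Games}\label{sec:seq}

We first develop two tools that both lower bounds use. We then treat $E$ and
$U$ in turn. The construction for $U$ (Proposition~\ref{prop:U}) is the
simpler one and can be read right after Section~\ref{sec:tolls}.

\subsection{Instances with Tolls}\label{sec:tolls}

A player who travels alone pays the same on every bus. Our first tool removes
this source of ties.

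\begin{defn}
A \emph{toll game} has a nonempty set $X$ of players, an order of play, and a
permutation of $X$ for each bus. The players are located at vertices of a
weighted tree with root $o$ and path distance $\rho$, and we identify them
with their locations. Each bus $j$ has a nonnegative \emph{toll} function
$g_j$ such that, for some $B>0$ and all vertices $u,u'$,
\[
 |g_j(u)-g_j(u')|\le\rho(u,u')
 \qquad\text{and}\qquad
 |g_j(u)-\rho(u,o)|\le B .
\]
If $u_1$ takes bus $j$ and the passengers above her are $u_2,\dots,u_q$, in
pickup order, then she pays $\sum_{i<q}\rho(u_i,u_{i+1})+g_j(u_q)$.
\end{defn}

By the first condition, deleting stops never increases a cost. In particular,
a player $u$ pays at least $g_j(u)$ on bus $j$. We use these facts without
further mention.

\begin{lemma}\label{lem:anchors}
Every toll game can be turned into a metric sequential transportation game by
adding $m$ players $a_1,\dots,a_m$, so that the following hold.
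\begin{enumerate}
\item[(i)] If $a_j$ takes bus $j$ for all $j$, then each $a_j$ pays $3B$, and
each player of $X$ pays $6B$ plus her cost in the toll game.
\item[(ii)] In the outcome of every SPE, $a_j$ takes bus $j$ for all $j$, and
the choices of $X$ are the outcome of an SPE of the toll game.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the new players \emph{anchors}. Write $a_0=t$ and $g_0(u)=\rho(u,o)$. For
$u,u'\in X$ and distinct $i,j\in\{0,\dots,m\}$, let
\[
 d(u,u')=\rho(u,u'),\qquad d(u,a_j)=g_j(u)+3B,\qquad d(a_i,a_j)=3B .
\]
The triangles $u,u',a_j$ are metric because
$|g_j(u)-g_j(u')|\le\rho(u,u')\le g_j(u)+g_j(u')+2B$. In a triangle
$u,a_i,a_j$, all three triangle inequalities are strict, because
$|g_i(u)-g_j(u)|\le2B$. They are also strict for three of the points
$a_0,\dots,a_m$. Hence $d$ is metric. Moreover, if $y$ is above $u$ on their
common bus and one of them is an anchor, then $u$ pays more than $d(u,t)$.

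The anchors move first. On bus $j$, we put $a_j$ at the top and the other
anchors below all of $X$. This gives~(i).

Consider the outcome of an SPE. Anchor $a_j$ can secure the cost $d(a_j,t)$ by
taking bus $j$, so no anchor has a passenger above her. In particular, every
bus carries exactly one anchor. Suppose that $a_i$ is on a bus $j\ne i$. Then
no player of $X$ is on bus $j$. The last mover $u$ belongs to $X$ and has an
anchor above her, so she pays more than $d(u,t)$. On bus $j$ she would pay
exactly $d(u,t)$, a contradiction. So every anchor takes her own bus. By~(i),
the remaining subgame is the toll game with a constant added to all costs.
\end{proof}

Our second tool sends a designated player to a bus determined by earlier
choices. Call a toll game \emph{guarded} if it contains \emph{guards}
$b_2,\dots,b_m$ and a \emph{head} $h$ with the following properties.
\begin{itemize}
\item The guards lie in different branches at $o$, at distance at least $1$
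from $o$. The head lies at $o$ or in a further branch.
\item The players $b_m,\dots,b_2,h$ move consecutively, in this order.
\item On a bus $j<m$, the top player is $b_{j+1}$ and the next one is $h$. On
bus $m$, the top player is $h$.
\item For some $0<\gamma<1$ and $0<\eps<1/m$, the tolls are
\[
 g_j(u)=\min\{\rho(u,o)+j\eps,\ \rho(u,b_j),\ \rho(u,b_{j+1})+\gamma\},
\]
where terms with $b_1$ or $b_{m+1}$ are omitted.
\end{itemize}
These functions are valid tolls with $B=\max_x\rho(o,b_x)$. They satisfy
\begin{equation}\label{eq:guard}
 g_x(b_x)=0,\qquad g_{x-1}(b_x)=\gamma,\qquad
 g_j(b_x)\ge1\ \text{ for } j\notin\{x-1,x\}.
\end{equation}
Also, $g_j(u)=\rho(u,o)+j\eps$ if $u$ lies outside the branches of $b_j$ and
$b_{j+1}$. For $J\in M$ and $2\le x\le m$, let $\beta_J(x)=x$ if $x>J$, and
$\beta_J(x)=x-1$ if $x\le J$. Thus $\beta_J$ enumerates the buses other than
$J$. We say that the guards and the head \emph{mark} $J$ if each $b_x$ takes
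bus $\beta_J(x)$ and $h$ takes bus $J$.

\begin{lemma}\label{lem:mark}
Fix an SPE of a guarded toll game, a history at which $b_m$ moves, and a bus
$J$. Suppose that
\begin{enumerate}
\item[(a)] if $J\ge2$, then some player already on bus $J$ is above $b_J$ and
at distance at least $1$ from her;
\item[(b)] if the guards and the head mark $J$ and the later players follow
the SPE, then each $b_x$ with $x>J$ pays less than $\gamma$.
\end{enumerate}
Then, from this history, the guards and the head mark $J$.
\end{lemma}

\begin{proof}
We use backward induction along the moves that mark $J$. The head pays
$\rho(h,o)+J\eps$ on bus $J$. She pays at least $\rho(h,o)+j\eps$ on a bus
$j>J$. She pays at least $\rho(h,o)+1$ on a bus $j<J$, since it carries
$b_{j+1}$. So she takes $J$.

Now let $b_m,\dots,b_{x+1}$ be placed as prescribed. By induction, if $b_x$
takes $\beta_J(x)$, then the marking is completed. If $x>J$, she then pays
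less than $\gamma$ by~(b), while any other bus costs at least $\gamma$
by~\eqref{eq:guard}. If $x\le J$, she pays $\gamma$ at the top of bus $x-1$.
Bus $x$ costs her at least $1$, by~(a) if $x=J$, and because it carries
$b_{x+1}$ if $x<J$. The remaining buses cost at least $1$ by~\eqref{eq:guard}.
In all cases, $\beta_J(x)$ is her only best choice.
\end{proof}

\subsection{Function $E$ with Metric Instances}

We start with a bound that needs only one permutation. The instance is a
symmetric variant of the two-group instance of Fotakis et al.~\cite{FGM}; see
\cite[Example~3.1]{SMRS}.

\begin{proposition}\label{prop:blocks}
Both $\PoS(E)$ and $\SPoS(E)$ are at least $2\lceil n/m\rceil-1$, even if all
buses have the same permutation.
\end{proposition}

\begin{proof}
Cut the common permutation, from the top, into $\lceil n/m\rceil$ blocks, all
of size $m$ except possibly the last. The odd blocks form one group and the
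even blocks form another. Every player is at distance $1$ from $t$, at
distance $\eps\in(0,1)$ from the other players of her group, and at distance
$2$ from the other group. Giving each group its own bus yields $E\le1+n\eps$.

Consider an NE, and suppose that each of the first $q\ge0$ blocks has one
player on every bus. A player of block $q+1$ pays $2q+1$ on a bus where no
member of her block is above her, and she pays more on any other bus. A bus of
the first kind exists, so the players of this block take distinct buses. By
induction, the players of the last block pay $2\lceil n/m\rceil-1$.

If the players move from top to bottom, then a player's cost on each bus is
already determined at her turn. So the outcome of every SPE is an NE, and in
particular an NE exists. Both bounds follow as $\eps\to0$.
\end{proof}

For a bound that does not decay like $1/m$, we use $k$ \emph{riders} who
alternate between two remote locations, and we make each of them strictly
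prefer the bus of her predecessor. To do so, we charge a small detour to the
bus of the last rider. The detour grows with the index of the latest rider who
is on another bus. Detecting each rider on each bus by a separate player would
take about $km$ players. We use instead a \emph{belt} of $k+m-1$ players, whose
$i$-th member detects rider $i-j$ on bus $j$.

\begin{example}\label{ex:belt}
Let $m\ge4$ and $k\ge2$. Set
\[
 K=k+m-1,\qquad \Lambda=3K,\qquad \gamma=\frac1{4m},\qquad
 \eta=\frac{\gamma}{4k^2},\qquad \eps=\frac\eta m,
\]
and let $L\ge2\Lambda$. We define a guarded toll game with these values of
$\gamma$ and $\eps$.

\emph{Locations.}
\begin{itemize}
\item The head $h$ is at $o$. For $2\le x<m$, guard $b_x$ is joined to $o$ by
an edge of length $\delta_x=\Lambda+(m-x)/m$.
\item The \emph{belt players} $e_1,\dots,e_K$ and the guard $b_m$ lie on a
path $o,e_1,\dots,e_K,b_m$ with unit edges.
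\item The \emph{messengers} $\mu_1,\dots,\mu_{k-1}$ are at the location of
$b_2$. One more messenger, $\mu_0$, is joined to $b_m$ by an edge of length
$\Lambda$.
\item A path $Q$ with $k-1$ edges of length $\eta$ starts at $b_2$. For
$1\le\ell<k$, the \emph{penalty players} $p^1_\ell$ and $p^2_\ell$ lie on $Q$
at distance $\ell\eta$ from $b_2$.
\item Two leaves are joined to $b_2$ by edges of length $L$. The \emph{riders}
$v_1,\dots,v_k$ lie at one leaf or the other, according to the parity of their
index.
\end{itemize}
There are $5k+2m-3$ players in total.

\emph{Order of play.} The order is
\[
 v_1,\dots,v_k,\quad b_m,\dots,b_2,\ h,\quad
 \mu_{k-1},\dots,\mu_0,\quad e_K,\dots,e_1,
\]
followed by the penalty players in any order.

\emph{Permutations.} From top to bottom, $\pi_j$ consists of:
\begin{enumerate}
\item $b_{j+1}$ (if $j<m$), and then $h$;
\item the players $p^s_\ell$ with $s\ne j$, those with smaller $\ell$ being
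higher;
\item $v_k$, and then $b_j$ (if $j\ge2$);
\item the \emph{ranked} players listed below, those with larger rank being
higher;
\item the remaining guards, in any order.
\end{enumerate}
The ranks on bus $j$ are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
\text{player} & e_i & v_\ell\ (\ell<k) & \mu_\ell\ (\text{if } j\le m-2)
 & \mu_\ell\ (\text{if } j\ge m-1) & p^j_\ell\ (\text{if } j\le2)\\ \hline
\text{rank} & i & \ell+j-\frac12 & \ell+\frac54 & \ell+m-\frac14
 & \ell+\frac43
\end{array}
\]
\end{example}

Suppose that the riders have chosen, and that $v_k$ is on bus $J$. Let
$\tau_j$ be the largest index of a rider on bus $j$, or $0$ if there is none.
Define
\begin{equation}\label{eq:R}
 R=\max\bigl(\{0\}\cup\{\tau_j-1: j<J\}\cup\{\tau_j: j>J\}\bigr)\le k-1 .
\end{equation}
The next lemma says that the auxiliary players compute $R$. Informally, the
belt tries to place one player above the riders on each bus other than $J$.
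When it fails, it overflows onto a messenger. To avoid this, the messenger
changes her bus, which advances the belt by one step.

\begin{lemma}\label{lem:belt}
Fix an SPE of Example~\ref{ex:belt} and arbitrary choices of the riders, with
$J$ and $R$ as above. In the resulting outcome, bus $J$ carries $h$ and the
players $p^s_1,\dots,p^s_R$, where $s=\beta_J(2)\ne J$. Its other passengers
are riders, belt players $e_i$ with $i\le R+1$, or messengers $\mu_\ell$ with
$\ell<R$.
\end{lemma}

\begin{proof}
In Steps 1--5 we study the subgame in which the guards and the head have
marked $J$. Step~6 shows that this subgame is reached.

For $2\le x\le m$, call bus $\beta_J(x)$ \emph{station} $x$. It carries $b_x$,
who is above all ranked players. Station $2$ is bus $1$ or $2$, and station
$m$ is bus $m-1$ or $m$. On bus $J$, every ranked player has $v_k$ above her,
so a belt player or messenger pays at least $L\ge2\Lambda$ there.

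Consider a route on station $2$ that starts in $Q$ and has all its stops in
$Q$. By the triangle inequality through $b_2$, each penalty player adds at
most $2(k-1)\eta$ to it. Hence its cost is at most
\begin{equation}\label{eq:Q}
 g_s(b_2)+4(k-1)^2\eta<g_s(b_2)+\gamma\le2\gamma .
\end{equation}

\medskip\noindent\emph{Step 1: the penalty players.}
Let the messengers and the belt players be placed arbitrarily. Call a penalty
player $p$ \emph{covered} if station $2$ carries a rider, a belt player, or
$\mu_0$ who is above $p$. We claim that $p$ takes bus $J$ if she is covered
and station $2$ otherwise, whatever the other penalty players do.

A station $x\ge3$ costs her more than $\rho(p,o)+J\eps$. Indeed, if $x\le J$,
then $b_x$ is at its top, and if $x>J$, then $g_x(p)=\rho(p,o)+x\eps$. Bus $J$
costs her at least $\rho(p,o)\ge\Lambda$, because it carries $h$. If $p$ is
not covered, then station $2$ costs less than $2\gamma$ by~\eqref{eq:Q}, and
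she takes it.

If $p$ is covered, then she is ranked on station $2$, so $p=p^s_\ell$ for some
$\ell$. On station $2$, her route reaches a point at distance at least
$\Lambda$ from $Q$ and returns to $b_2$, which costs at least $2\Lambda$. On
bus $J\ne s$, the only players above her are $h$ and penalty players of index
at most $\ell$. They lie in order on her path to $o$, so she pays exactly
$\rho(p,o)+J\eps<2\Lambda$. This proves the claim.

\medskip\noindent\emph{Step 2: the belt players.}
Consider any history of the subgame at which $e_i$ moves. Look at the players
other than $b_x$ who are already on station $x$ and above $e_i$. Call station
$x$ \emph{clear} for $e_i$ if
\begin{itemize}
\item $x=m$ and all of them are belt players; or
\item $2<x<m$ and there are none; or
\item $x=2$ and all of them are messengers $\mu_\ell$ with $\ell\ge1$.
\end{itemize}
The later belt players are below $e_i$, and by Step~1 no penalty player takes
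a station $x\ge3$. So, if station $m$ is clear, it costs her at most
$K+\gamma<\Lambda$. A clear station $x<m$ costs at least $i+\delta_x$ and less
than $i+\delta_x+2\gamma<i+\Lambda+1$; for $x=2$ we use~\eqref{eq:Q}. Note
that $\delta_{x-1}-\delta_x=4\gamma$ for $2<x<m$.

A station $x$ that is not clear costs at least $i+\Lambda+1$. Indeed, a belt
player above her with $x<m$ makes the cost at least $i+2+\Lambda$. A rider,
the messenger $\mu_0$, or another messenger with $x\ne2$ makes it at least
$2\Lambda$. Bus $J$ also costs at least $2\Lambda$. Therefore
\begin{center}
\emph{if some station is clear for $e_i$, she takes the clear station of
largest index.}
\end{center}
Observe also that a station that is clear for $e_i$ was clear for every
$e_{i'}$ with $i'>i$.

\medskip\noindent\emph{Step 3: overflow.}
Let $r_x$ be the least integer $r\ge0$ such that all riders on station $x$ are
below $e_{r+x}$. By the table of ranks, $r_x=\tau_x$ for $x>J$, and
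$r_x=\max\{0,\tau_{x-1}-1\}$ for $x\le J$. So $R=\max_xr_x$.

For $0\le r<k$, let $\sigma^r$ be the outcome that the SPE produces from the
history in which $\mu_{k-1},\dots,\mu_{r+1}$ have taken station $2$ and
$\mu_r$ is to move. The outcome of the whole subgame is $\sigma^{k-1}$. Say
that $r$ is \emph{closed} if, in $\sigma^r$, station $m$ carries a rider or a
messenger who is above $e_{r+m-1}$. We claim:
\begin{quote}
\emph{If $r_m\le r<R$ and $r$ is closed, then $\mu_{r+1}$ pays at least
$2\Lambda$ in $\sigma^r$.}
\end{quote}
It suffices to find a rider or a belt player above $\mu_{r+1}$ on station $2$.
Suppose that there is none. The rank of $\mu_{r+1}$ there is $r+2+\frac14$,
and riders have half-integer ranks. Hence $r_2\le r$, and no $e_i$ with
$i\ge r+3$ is on station $2$. The rank of $\mu_0$ there is only $\frac54$, so
station $2$ is clear for each of the $m-3$ players
$e_{r+3},\dots,e_{r+m-1}$. Station $m$ is clear for none of them, because $r$
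is closed. By Step~2, each of them takes a clear station among $3,\dots,m-1$.
These stations are distinct by the definition of clear. By the last
observation of Step~2, a player of larger index takes a station of larger
index. So $e_{r+x}$ takes station $x$, and thus $r_x\le r$, for $2<x<m$.
Together with $r_2\le r$ and $r_m\le r$, this gives $R\le r$, a contradiction.

\medskip\noindent\emph{Step 4: the belt advances to $R$.}
We show by induction that every $r$ with $r_m\le r\le R$ is closed, and that
$\mu_r$ takes station $2$ or station $m$ in $\sigma^r$.

On station $m$, the rank of $\mu_r$ is $r+m-\frac14$, while the riders there
have rank at most $r+m-\frac12$. If she takes this station, only belt players
and $b_m$ will be above her. She then pays at most $\delta_2+K+1+\gamma$ if
$r\ge1$, and at most $\Lambda+2K+\gamma$ if $r=0$. Both values are less than
$2\Lambda$. Bus $J$ and the stations $3,\dots,m-1$ cost her at least
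$2\Lambda$. So she takes station $2$ or station $m$.

If $r=0$, then station $2$ costs at least $\rho(\mu_0,b_2)\ge2\Lambda$. If
$r>r_m$, then taking station $2$ leads to $\sigma^{r-1}$, where she pays at
least $2\Lambda$ by the induction hypothesis and Step~3. In both cases she
takes station $m$, where she is above $e_{r+m-1}$, so $r$ is closed. In the
remaining case, $r=r_m\ge1$, and a rider on station $m$ is above $e_{r+m-1}$
by the minimality of $r_m$.

\medskip\noindent\emph{Step 5: the belt stops at $R$.}
Consider $\sigma^R$. For $i\ge R+m$, the riders on station $m$ and the
messengers $\mu_0,\dots,\mu_R$ are below $e_i$ there. Hence $e_i$ takes
station $m$.

Next, for $x=m-1,\dots,2$ in turn, $e_{R+x}$ takes station $x$. Station $m$ is
not clear for her, because $R$ is closed. A station $x'$ with $x<x'<m$ is not
clear, because it carries $e_{R+x'}$. It remains to check that station $x$ is
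clear. It carries no earlier belt player, and its riders are below her because
$r_x\le R$. The messengers $\mu_\ell$ with $\ell>R$ are on station $2$, where
they do not affect clearness. On a bus $j\le m-2$, those with $\ell\le R$ have
rank less than $R+2$. Finally, if station $x$ is bus $m-1$, then $x=m-1$. In
this case $\mu_R$ is not there, by Step~4, and the messengers with $\ell<R$
have rank less than $R+m-1$.

It follows that, among the riders, the belt players and $\mu_0$, the highest
passenger of station $2$ in $\sigma^R$ is $e_{R+2}$. Each $\mu_\ell$ with
$\ell>R$ is above her, and so pays less than $2\gamma$ by~\eqref{eq:Q}. Any
other bus would cost $\mu_\ell$ at least $\Lambda$. By induction on
$r=R+1,\dots,k-1$, messenger $\mu_r$ takes station $2$ in $\sigma^r$, and
$\sigma^r=\sigma^R$. So $\sigma^R$ is the outcome of the subgame. Its covered
players are the $p^s_\ell$ with $\ell+\frac43<R+2$, that is, with $\ell\le R$.
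All $e_i$ with $i\ge R+2$ and all $\mu_\ell$ with $\ell\ge R$ are on stations.
Thus bus $J$ is as described in the lemma.

\medskip\noindent\emph{Step 6: the guards and the head.}
We apply Lemma~\ref{lem:mark}. Condition~(a) holds because of $v_k$. For~(b),
let $x>J$. Only penalty players can be above $b_x$ on station $x$. If $x\ge3$,
there are none by Step~1, and she pays $0$. If $x=2$, she pays less than
$g_2(b_2)+\gamma=\gamma$ by~\eqref{eq:Q}. So the guards and the head do
mark~$J$.
\end{proof}

\begin{proposition}\label{prop:E}
If $m\ge4$, $k\ge2$ and $n\ge5k+3m-3$, then $\SPoS(E)\ge2k-1$.
\end{proposition}

\begin{proof}
Fix an SPE of Example~\ref{ex:belt}. Suppose that $v_i,\dots,v_k$ are all on
bus $J$, with the earlier riders placed arbitrarily. Then $R\le i-1$
by~\eqref{eq:R}. By Lemma~\ref{lem:belt}, the belt players on bus $J$ have
index at most $i$, and the messengers there have index at most $i-2$. All of
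them have rank less than $i+J-\frac12$, so they are below $v_i$. The route of
$v_i$ therefore visits $v_{i+1},\dots,v_k$, then $p^s_R,\dots,p^s_1$, and then
$h$. Her cost is
\begin{equation}\label{eq:rider}
 \bigl(2(k-i)+1\bigr)L+\delta_2+2R\eta+J\eps .
\end{equation}

We show, for $i=k,\dots,2$, that at every history $v_i$ takes the bus $a$ of
$v_{i-1}$. By induction, if $v_i$ takes bus $J$, then so do all later riders,
and she pays~\eqref{eq:rider}. There are three cases, which we compare
using~\eqref{eq:R}.
\begin{itemize}
\item If $J=a$, then $R\le i-2$, so $2R\eta+J\eps\le2(i-2)\eta+a\eps$.
\item If $J>a$, then $R\ge\tau_a-1=i-2$, so $2R\eta+J\eps>2(i-2)\eta+a\eps$.
\item If $J<a$, then $R\ge\tau_a=i-1$. Since $a\eps\le\eta$, again
$2R\eta+J\eps>2(i-2)\eta+a\eps$.
\end{itemize}
So $a$ is her only best choice. Consequently, all riders share a bus, and
$v_1$ pays at least $(2k-1)L$.

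To obtain exactly $n-m$ players in the toll game, add players at $o$ who move
last and are at the bottom of every permutation. They affect no other player.
Now apply Lemma~\ref{lem:anchors}, noting that $B$ does not depend on $L$. We
get a metric instance with $n$ players in which every SPE has $E\ge(2k-1)L$.
For comparison, put each anchor on her own bus, the odd riders on bus $1$, the
even riders on bus $2$, and everyone else on bus $3$. This outcome has
$E\le L+C$, with $C$ independent of $L$. The bound follows as $L\to\infty$.
\end{proof}

For the upper bound, we resolve ties so that no bus stays empty.

\begin{lemma}\label{lem:upper}
Every metric instance with $n\ge m$ has an SPE whose outcome is within a
factor $2(n-m)+1$ of the optimum, both for $E$ and for $U$.
\end{lemma}

\begin{proof}
Let the \emph{surplus} of a history be the number of players who have not
moved minus the number of empty buses. At every history with surplus at most
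zero, let the mover take an empty bus. The surplus is then unchanged, so all
later players take empty buses too. The mover $i$ thus pays $w_i$, which is
optimal by~\eqref{eq:cost}. At the other histories, choose best responses by
backward induction. The result is an SPE.

Along its play, the surplus starts at $n-m\ge0$, drops by at most one per
move, and stays at zero once it gets there. So it is nonnegative at the end,
which means that no bus is empty. Each player then shares her bus with at most
$n-m$ others. By~\eqref{eq:cost}, we get $E\le(2(n-m)+1)\max_iw_i$ and
$U\le(2(n-m)+1)W$. Now apply~\eqref{eq:opt}.
\end{proof}

\begin{theorem}\label{thm:E}
For metric sequential transportation games with $n\ge m\ge2$,
\[
 2\max\left\{\Bigl\lceil\frac nm\Bigr\rceil,\
 \Bigl\lfloor\frac{n-3m+3}{5}\Bigr\rfloor\right\}-1
 \ \le\ \SPoS(E)\ \le\ 2n-2m+1 .
\]
In particular, $\SPoS(E)=\Theta(n)$ for $n\ge4m$, with absolute constants.
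\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. Let
$k=\lfloor(n-3m+3)/5\rfloor$. If $m\le3$ or $k\le1$, then
$k\le\lceil n/m\rceil$, and Proposition~\ref{prop:blocks} gives the lower
bound. Otherwise, we use Proposition~\ref{prop:E} as well. Finally,
$2k-1\ge(2n-6m-7)/5$, which is at least $(n-14)/10$ when $n\ge4m$.
\end{proof}

\subsection{Function $U$ with Metric Instances}

For $U$, it is enough that many players share a bus with one remote player.
The head plays this role, and no belt is needed.

\begin{proposition}\label{prop:U}
If $n>2m$, then $\SPoS(U)\ge2(n-2m)+1$.
\end{proposition}

\begin{proof}
Let $k=n-2m$ and $L\ge1$. Consider the guarded toll game with $\gamma=1/2$ and
$\eps=1/(2m)$ on the following star. The guards are leaves at distance $1$
from $o$, the head is a leaf at distance $L$, and riders $v_1,\dots,v_k$ are
at $o$. The riders move first. From top to bottom, $\pi_j$ consists of
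$b_{j+1}$ (if $j<m$), the head, the riders, and the remaining guards.

Fix an SPE and arbitrary choices of the riders. Let $J$ be the largest index
of a bus with a rider. Condition~(a) of Lemma~\ref{lem:mark} holds because of
that rider. Condition~(b) holds because each $b_x$ with $x>J$ travels alone
and pays $0$. So the guards and the head mark $J$. A rider on bus $J$ then
pays $2L+J\eps$, while a rider on a bus $j<J$ pays $1+\gamma<2L$.

We first claim that, once the largest index used by the riders so far is some
$j\ge2$, no later rider increases it. We use backward induction. A rider who
takes bus $1$ leaves the largest index at $j$ until the end, and pays
$1+\gamma$. If she takes a bus $j'>j$, the final largest index is $j'$, and
she pays more than $2L$. This proves the claim.

Next, suppose that all riders before $v_i$ are on bus $1$. If $v_i$ takes a
bus $j\ge2$, she pays $2L+j\eps$ by the claim. If she takes bus $1$, then by
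backward induction so do all later riders, and she pays $2L+\eps$. Hence all
riders take bus $1$, together with $h$.

By Lemma~\ref{lem:anchors} with $B=1$, we obtain a metric instance with
$k+2m=n$ players in which every SPE has $U\ge(2k+1)L$. For comparison, put
each anchor on her own bus, the head on bus $1$, and everyone else on bus $2$.
This outcome has $U\le L+C$, with $C$ independent of $L$. The bound follows as
$L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:U}
For metric sequential transportation games with $n\ge m\ge2$,
\[
 2n-4m+1\ \le\ \SPoS(U)\ \le\ 2n-2m+1 .
\]
In particular, $\SPoS(U)=\Theta(n)$ for $n\ge3m$, with absolute constants, and
$\SPoS(U)=(2-o(1))n$ when $m=o(n)$.
\end{theorem}

\begin{proof}
The lower bound is trivial for $n\le2m$ and is Proposition~\ref{prop:U}
otherwise. The upper bound is Lemma~\ref{lem:upper}.
\end{proof}

\section{Simultaneous Games and Buses with the Same Permutation}
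\label{sec:sim}

We now determine the exact inefficiency of Nash equilibria, and use it to show
that the linear lower bounds of Section~\ref{sec:seq} need buses with
different permutations. The next bound is due to da~Silva et al. We include
its short proof for completeness.

\begin{proposition}[{\cite[Propositions~3.6 and~4.2]{SMRS}}]\label{prop:old}
Both $\PoS(U)$ and $\SPoS(U)$ are at least $2n/m-1$, even if all buses have
the same permutation.
\end{proposition}

\begin{proof}
Place the top $m$ players at distance $1$ from $t$ and $\eps\in(0,1)$ from one
another, and place the other players at $t$. In an NE, the top $m$ players
take distinct buses, so $U=m+2(n-m)$. Giving each of the two groups its own
bus yields $U\le m+m^2\eps$. If the players move from top to bottom, the
outcome of every SPE is an NE. Let $\eps\to0$.
\end{proof}

The matching upper bound refines the averaging argument of
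\cite[Theorem~4.3]{SMRS}, using the fact that the top passenger of a bus makes
no detour. The value of $\PoA(E)$ below is due to Fotakis et al.~\cite{FGM}.

\begin{theorem}\label{thm:sim}
For metric transportation games with $n\ge m\ge2$ that have an NE,
\[
 \PoS(U)=\PoA(U)=2\frac nm-1
 \qquad\text{and}\qquad
 \PoS(E)=\PoA(E)=2\Bigl\lceil\frac nm\Bigr\rceil-1 .
\]
\end{theorem}

\begin{proof}
The lower bounds are Propositions~\ref{prop:old} and~\ref{prop:blocks}. Let
$\sigma$ be an NE, and let $W_j$ be the sum of $w_i$ over the passengers of
bus $j$. Every player is on a bus that minimizes $W_j$ or could move to one.
So~\eqref{eq:cost} gives $c_i(\sigma)\le w_i+2\min_jW_j$. If some bus is
empty, then $U(\sigma)=W$. Otherwise, each of the $m$ top passengers $i$ pays
exactly $w_i$, and
\[
 U(\sigma)\le W+(n-m)\frac{2W}{m}=\Bigl(2\frac nm-1\Bigr)W .
\]
For $E$, fix a player $i$. Some bus carries at most
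$\lfloor(n-1)/m\rfloor=\lceil n/m\rceil-1$ of the other players. Hence
$c_i(\sigma)\le(2\lceil n/m\rceil-1)\max_yw_y$ by~\eqref{eq:cost}. Both upper
bounds now follow from~\eqref{eq:opt}.
\end{proof}

With a common permutation, an NE always exists~\cite{FGM}. One is obtained by
placing the players greedily from top to bottom, as in scheduling with a
global priority list~\cite{RST}. We show that this outcome arises from an SPE
for every order of play.

\begin{theorem}\label{thm:common}
For metric sequential transportation games with $n\ge m\ge2$ in which all
buses have the same permutation,
\[
 \SPoS(U)=2\frac nm-1
 \qquad\text{and}\qquad
 \SPoS(E)=2\Bigl\lceil\frac nm\Bigr\rceil-1 .
\]
\end{theorem}

\begin{proof}
The lower bounds are Propositions~\ref{prop:old} and~\ref{prop:blocks}. By
Theorem~\ref{thm:sim}, it remains to find an SPE whose outcome is an NE.

For a history $H$, define an outcome $\phi(H)$ by scanning the players from
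top to bottom. A player who has moved in $H$ keeps her bus. Any other player
gets the bus that is cheapest for her, given the players above her, with ties
resolved toward the smallest index. Let the mover $i$ at $H$ take bus
$\phi(H)_i$.

This move does not change $\phi$, so the play from $H$ ends in $\phi(H)$. If
$i$ takes another bus, producing a history $H'$, then the play ends in
$\phi(H')$. This outcome agrees with $\phi(H)$ on all players above $i$. Since
$\phi(H)_i$ is cheapest given these players, $i$ does not gain. So the profile
is an SPE. Its outcome is $\phi(\emptyset)$, in which every player has a
cheapest bus given the players above her. This is an NE.
\end{proof}

\section{Conclusion and Future Work}

For metric instances with $n\ge4m$, the best subgame perfect equilibrium can
be a factor $\Theta(n)$ from the optimum under both $E$ and $U$. In this
range, the Sequential Price of Stability thus has the same order as the
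Sequential Price of Anarchy. A common permutation reduces it to exactly the
Price of Anarchy of the simultaneous game.

Some questions remain. When $m=o(n)$, we have determined the leading constant
of $\SPoS(U)$, but for $\SPoS(E)$ our bounds that are uniform in $m$ only
place it between $2/5$ and $2$. The bounds for $U$ still differ by the
additive term $2m$. Finally, our constructions use about $2m$ auxiliary
players for $U$ and more than $3m$ for $E$, so they do not determine the order
of growth for smaller $n>m$.

\end{document}
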